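\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Def}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Note}[Theorem]{Note}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fii}{\varphi}
\newcommand{\ilog}[1]{\log^{[#1]}}
\newcommand{\iexp}[1]{\exp^{[#1]}}

\begin{document}

\title{Efficient Teamwork with Limited Liability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much money the members of a team must be able to lose in order to work efficiently without outside funding.
We consider finite projects of $n$ risk-neutral players with private values, hidden actions and $T$ chance events. The chance events arrive one at a time, and the players affect each other only through contractible events. The total value and cost at stake is at most $1$.
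For each fixed $n$, we determine up to a constant factor the liability needed, in the worst case, by a budget-balanced mechanism with an exactly efficient equilibrium.
It is $T$ for two players, $\log T$ for three, $\log\log T$ for four, and in general the $(n-2)$-fold iterated logarithm of $T$.
The balanced mechanisms of Athey--Segal and of Cs\'oka can need a liability linear in $T$ for every $n$.
If the liability is a large number $L$ and money may be burnt, then the optimal loss, in the worst case over projects of all lengths, is the reciprocal of an $(n-1)$-fold iterated exponential of $\Theta_n(L)$.
If exact efficiency must also resist collusion by pairs, then the liability needed is linear in $T$ for every fixed $n$.
\end{abstract}

\section{Introduction}

Consider a few partners working on a long project. Each of them makes decisions which the others cannot see, and observes good and bad news which he could misreport. They sign a contract in advance, telling who pays to whom at the end. Each partner can be made to pay only up to a certain amount, which we call the \emph{liability}. How large does this amount have to be for the contract to induce fully efficient work?

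With unlimited liability, independent working processes and risk-neutral players, efficiency is compatible with a balanced budget. This was shown by Cs\'oka \cite{Cs} and by Athey and Segal \cite{AtSe}. Both mechanisms charge each player for the effect of his news on the expected result. Limited liability is discussed in an appendix of \cite{Cs}, which suggests insurance and leaves the level of efficiency open.

One might hope that it is enough to be able to pay the value of the entire project, or a hundred times this value. We show that no fixed multiple is enough, under any mechanism without a deficit and for any number of players. However, the necessary multiple depends on the size of the team in an unexpected way: \emph{each additional player takes one more logarithm of it}.

The following table summarizes the results. We measure money in units of the total stake of the project, and $T$ is the number of steps. Each entry is a worst case over the finite projects defined in Section~\ref{secmodel}, with matching upper and lower bounds for large $T$ or $L$. The constants depend on the number of players.

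\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l||c|c|c}
 & 2 players & 3 players & 4 players \\ \hline\hline
liability for exact efficiency & $\Theta(T)$ & $\Theta(\log T)$ & $\Theta(\log\log T)$ \\ \hline
the same, if pairs can collude & $\Theta(T)$ & $\Theta(T)$ & $\Theta(T)$ \\ \hline
loss at liability $L$, if money may be burnt & $e^{-\Theta(L)}$ & $e^{-e^{\Theta(L)}}$ & $e^{-e^{e^{\Theta(L)}}}$
\end{tabular}
\end{center}

The positive results provide a truthful Nash equilibrium, whose outcome is also that of a sequential equilibrium. In the first and third rows, we make no claim about the other equilibria. The negative results apply to every Nash equilibrium of every mechanism without a deficit, including mechanisms with private messages, lotteries and money burning.

Both directions come from one sharp inequality. It tells how far $n$ martingales can travel if they move one at a time and must end up close to each other.

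\section{Example} \label{example}

Alice and Bob take turns working on a prototype. A success is worth $1$ to Bob, and a failure is worth $0$. The prototype is always in a good or a bad state, and it starts in the good state.

In the good state, the player on turn completes it with probability $2/3$, and otherwise it becomes bad. In the bad state, the player on turn ruins it with probability $2/3$, and otherwise it becomes good. If it is still unfinished after $T$ steps, then it is worth $3/4$ in the good state and $1/4$ in the bad state. These probabilities belong to the efficient hidden efforts, whose costs we ignore here.

The expected value $V$ of the project is $3/4$ in the good state and $1/4$ in the bad state. Alice starts, so she always works in the good state. Under the mechanism of \cite{Cs}, and also under the balanced mechanism of \cite{AtSe}, she receives the sum of the changes of $V$ in her own steps, plus a constant. If the prototype is unfinished after $2m$ steps, then she has lost $m/2$. She pays for the same damage again each time after Bob repairs it.

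So her payment ranges over an interval of length about $T/4$, although the whole project is worth at most $1$. In these two mechanisms, adding further players to the team does not change her payment.

\section{The mechanism -- via the example} \label{via}

Suppose that each player $i$ has an \emph{account} $Z_i$ with the following two properties. The accounts add up to $V$, and the account of $i$ changes only in the steps of the other players, by fair bets on their chance events. Let us choose the payments so that the utility of $i$ is
\[
V-(n-1)Z_i .
\]
These utilities add up to $V$, so the budget is balanced. Player $i$ cannot influence the expectation of $Z_i$, so he wants to maximize the expectation of $V$. What remains is to keep the accounts small.

With two players we have no choice: each change of $V$ must be booked to the player who is not on turn. Now let three players work on the prototype, in an arbitrary order. In each step, two of them are idle, and we use the following rule.

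\medskip
\emph{In the good state, book the coming change to the idle player with the higher account. In the bad state, book it to the idle player with the lower account.}
\medskip

Start the accounts from the same value, and measure their changes in units of $1/2$. While the prototype is unfinished, the vector of changes is, up to permutation, $(0,0,0)$ or $(1,0,-1)$ in the good state, and $(0,0,-1)$ or $(1,-1,-1)$ in the bad state. A success or a failure moves one account by a further amount of $1/4$. Therefore, no account ever moves by more than $3/4$, whatever $T$ is.

This rule works because we know in advance in which direction $V$ moves if the project continues. In general we do not know this, and we will see that a factor $\log T$ is unavoidable for three players.

\section{Related literature and results} \label{literature}

We place our question among four neighboring problems.

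\bigskip\noindent
\textbf{Problem 0.} \emph{Limited liability with outside funding.}
\smallskip

If an outsider pays each player the valuations of all the others, then everybody maximizes the total valuation, and all payments are bounded by the stake. This is the mechanism of Groves \cite{Gr}, and its dynamic version is the unbalanced team mechanism of \cite{AtSe}. The dynamic pivot mechanism \cite{BeVa} is also unbalanced. The role of the outsider as a budget breaker was pointed out by Holmstr\"om \cite{Ho}. Our accounts distribute this role among the currently idle members of the team.

\bigskip\noindent
\textbf{Problem A.} \emph{Balanced budget with unlimited liability.}
\smallskip

The static solution is the expected externality mechanism \cite{AGV}, and dynamic solutions are given in \cite{AtSe} and \cite{Cs}. Under the latter, each truthful player has a guaranteed expected utility. This property and the resulting resistance to collusion are developed in \cite{Cs21,CLRT}. The effect in our Example is related to an example of \cite{Cs21}, where two agents extract money from the Athey--Segal mechanism by oscillating reports.

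The closest recent work is by Cs\'oka and Viczi\'an \cite{CsVi}, who minimize the variances of utilities and of transfers among the mechanisms with guaranteed utilities. Variance does not detect our problem, because the large payments in the Example have exponentially small probability. Their necessary condition for guaranteed utilities is similar to the constraint that we derive from collusion by pairs.

\bigskip\noindent
\textbf{Problem B.} \emph{Approximate efficiency with restricted payments.}
\smallskip

Legros and Matthews \cite{LeMa} relate liability to efficiency in static partnerships where only a joint output is observed. In long repeated interactions, efficiency can be approached by using continuation payoffs \cite{FLM}, a bounded bank account \cite{AtMi} or virtual payments \cite{CLRT}. Prior-free allocation under limited liability is studied in \cite{ChKa,BSW}. The idea of dividing the burden of one player's incentives among the others, depending on the current promises, is familiar from \cite{FLM}. We use it without repetition, stationarity or patience.

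\bigskip\noindent
\textbf{Problem AB.} \emph{Our problem: exact efficiency, balanced budget and limited liability.}
\smallskip

The mechanisms for Problem A give a liability of $O(T)$. We know of no earlier sublinear bound for general projects, and of no earlier result excluding a constant bound for every $n$. We show that the answer is the $(n-2)$-fold iterated logarithm of $T$.

\bigskip\noindent
\textbf{Problem C.} \emph{Martingales which move one coordinate at a time.}
\smallskip

With two coordinates, these are the bi-martingales of Aumann and Hart \cite{AuHa}, and they encode Burkholder's martingale transforms by signs \cite{Bu}. The failure of $L^1$ estimates for them is a counterpart of Ornstein's non-inequality \cite{Or}. Our two-player construction is a classical staircase, of the kind used by Conti, Faraco and Maggi \cite{CFM}.

The qualitative fact that inequality \eqref{ineq1} below cannot hold with a constant independent of $T$ can be deduced from the convexity theorem of Kirchheim and Kristensen \cite{KiKr}; see also \cite{KSW}. Quantitative versions of Ornstein's result, in terms of other parameters, are in \cite{KaWo,Ca}. Our contribution to this problem is the exact order of growth in \eqref{ineq1}, in every dimension.

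\section{Definitions, the model and the goals} \label{secmodel}

\subsection{General notations}

Let $\iexp{0}(s)=s$ and $\iexp{k+1}(s)=\exp\big(\iexp{k}(s)\big)$. Let $\ilog{k}T$ be the least $s\ge1$ with $\iexp{k}(s)\ge T$. For large $T$, this is the $k$-fold iterated logarithm. We will absorb constant factors and powers by the inequalities
\begin{equation}\label{absorb}
C\cdot\iexp{k}(s)\le\iexp{k}(s+\log C),\qquad \big(\iexp{k}(s)\big)^C\le\iexp{k}(Cs)\qquad(k,s,C\ge1).
\end{equation}

\subsection{The model} \label{model}

We use a finite version of the Project Management Model of \cite{Cs}. The team is given, and the planner knows the rules of the working processes. Privately known rules and the selection of the team are treated in Appendix~\ref{private}.

A \textbf{project} has a set $N=\{1,\dots,n\}$ of players, where $n\ge2$. If the project has an owner, then she is one of the players. There are $T$ \textbf{steps}, and step $t$ belongs to a given player $i(t)$. It consists of the following moves, each chosen from a finite set.
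\begin{itemize}
\item The planner makes a public decision $d_t$.
\item Player $i(t)$ takes a hidden action $a_t$.
\item Nature draws a \textbf{chance event} $(x_t,c_t)$. The signal $x_t$ is seen only by $i(t)$, and the \textbf{consequence} $c_t$ is public and contractible.
\end{itemize}
Conditional on the entire past, the distribution of $(x_t,c_t)$ depends only on the actions and signals of $i(t)$ so far, and on the public decisions and consequences so far. The \textbf{valuation} $v_i$ is a function of the actions and signals of $i$, and of all public decisions and consequences. The action sets, the distributions and the valuation of a player form his \textbf{capability tree}.

The \textbf{stake} of the project is $\sum_i(\max v_i-\min v_i)$. \emph{We always assume that the stake is at most $1$}, except in Appendix~\ref{private}. Additive constants in the valuations are irrelevant.

A \textbf{mechanism} specifies the communication between the steps, the public decisions, and the final payments $p_i$ to the players. It may use lotteries and private or public messages from countable sets. The planner sees the consequences and the messages, but not the actions or the signals. The utility of $i$ is $u_i=v_i+p_i$, and he maximizes its expectation. We write $u_S=\sum_{i\in S}u_i$. \textbf{Equilibrium} means Nash equilibrium, possibly in mixed strategies.

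\subsection{Goals}

A \textbf{plan} chooses all decisions and actions as functions of the earlier chance events. Let $\OPT$ be the maximum of $\E\sum_iv_i$ over all plans. A strategy profile under a mechanism induces a lottery over plans, so it also satisfies $\E\sum_iv_i\le\OPT$. The \textbf{loss} of a strategy profile is $\OPT-\E u_N$. We are interested in the following properties.
\begin{itemize}
\item The mechanism has \textbf{liability} $L$ if always $p_i\ge-L$ for all $i$.
\item It is \textbf{balanced} if always $\sum_ip_i=0$, and \textbf{deficit-free} if always $\sum_ip_i\le0$. The amount $-\sum_ip_i$ is burnt, and it counts in the loss.
\item An equilibrium of a deficit-free mechanism is \textbf{efficient} if its loss is $0$.
\item An equilibrium is \textbf{pair-proof} if no two players can increase the sum of their expected utilities by changing their strategies.
\end{itemize}

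\section{The mechanisms} \label{mechanisms}

In Sections \ref{mechanisms} and \ref{results} we normalize $\min v_i=0$. Fix an optimal plan. The \textbf{plan tree} consists of the sequences of chance events which have positive probability under this plan. Its leaves form a finite probability space $\Omega$. A leaf determines all decisions and actions, and hence a valuation $\hat v_i$ for each player. Let $V=\sum_i\hat v_i$. Then $0\le V\le1$ and $\E V=\OPT$.

For $f\colon\Omega\to\R$, let $f(h)$ be the conditional expectation of $f$ at the node $h$. Let $f(t)$ be this value at the random node reached after $t$ steps. Thus $f(0),\dots,f(T)$ is a martingale.

Both of our mechanisms use the following protocol. The planner keeps track of a node $h$, starting from the root. In step $t$, she makes the decision and recommends the action which the plan prescribes at $h$. After the chance event, player $i(t)$ publicly reports a signal $\hat x_t$. If $(\hat x_t,c_t)$ leads to a child of $h$, then the planner moves there. Otherwise we say that $i(t)$ \textbf{causes a stop at} $h$. In this case the payments are fixed immediately, and the remaining public decisions are arbitrary.

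The \textbf{truthful strategy} follows the recommendations and reports the true signals. Suppose that player $j$ is truthful and no stop has happened yet. Then the current node shows his true actions and signals, and the true public decisions and consequences. This gives the following fact, whatever the others do.
\begin{equation}\label{fair}
\text{\emph{In a step of a truthful player, the node moves with the probabilities of the plan tree.}}
\end{equation}
In particular, a truthful player never causes a stop.

\subsection{The account mechanism}

\begin{Def}
A function $Z\colon\Omega\to\R$ is \textbf{neutral for} $i$ if $Z(t)=Z(t-1)$ whenever $i(t)=i$. A \textbf{system of accounts} consists of functions $Z_i$ neutral for $i$, for all $i\in N$, such that $\sum_iZ_i\ge V$. It is \textbf{exact} if $\sum_iZ_i=V$.
\end{Def}

Given a system of accounts, the payments at a leaf are
\begin{equation}\label{pay}
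p_i=\sum_{j\ne i}\hat v_j-(n-1)Z_i .
\end{equation}
If player $i$ causes a stop at $h$, then $p_i=-(n-1)Z_i(h)$, and each other player receives $Z_i(h)$.

Minimizing $\max_i\|Z_i\|_\infty$ over the exact systems is a linear program on the plan tree. Our task will be to bound its value. The plan tree can be exponentially large in $T$, and we do not address faster computation.

\subsection{The guaranteed utility mechanism}

This is the mechanism of \cite{Cs} for a given team, with a bounded penalty for a stop. Let $M_i(h)$ be the sum of the increments of $V$ in the steps of $i$, along the path to $h$. At a leaf $h$, the payments are
\[
p_i=-\hat v_i+M_i(h)+\E\hat v_i .
\]
If $j$ causes a stop at $h$, then he pays $M_i(h)+\E\hat v_i$ to each $i\ne j$.

\section{Results} \label{results}

There are constants $C_2,C_3,\dots$ for which the following theorems hold. Recall that a project is finite, it has the independence and private value properties of Section~\ref{model}, and its stake is at most $1$.

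\begin{Theorem}[Exact efficiency]\label{main}\leavevmode
\begin{itemize}
\item[(a)] Let $n\ge k\ge2$. Every project with $n$ players and $T$ steps has a balanced mechanism with liability $C_k\ilog{k-2}T$ under which truthfulness is an efficient equilibrium.
\item[(b)] For every $n\ge2$ and every sufficiently large $T$, there is a project with $n$ players and $T$ steps in which no deficit-free mechanism with liability $C_n^{-1}\ilog{n-2}T$ has an efficient equilibrium.
\end{itemize}
\end{Theorem}

For example, a liability of $C\log\log T$ is enough for all teams of at least four players and all $T\ge16$, with an absolute constant $C$. The next theorem has no restriction on the number of steps.

\begin{Theorem}[Fixed liability]\label{lossthm}
Let $n\ge2$ and $L\ge C_n$.
\begin{itemize}
\item[(a)] Every project with $n$ players has a deficit-free mechanism with liability $L$ under which truthfulness is an equilibrium and executes an optimal plan. Its loss, which is the expected amount burnt, is at most $1/\iexp{n-1}(L/C_n)$.
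\item[(b)] There is a project with $n$ players in which every equilibrium of every deficit-free mechanism with liability $L$ has loss at least $1/\iexp{n-1}(C_nL)$.
\end{itemize}
\end{Theorem}

The gain from the additional players cannot be combined with resistance to collusion. With that requirement, the mechanism of \cite{Cs} has the optimal order of liability for each fixed $n$.

\begin{Theorem}[Collusion]\label{pairthm}
Let $n\ge2$.
\begin{itemize}
\item[(a)] In every project with $T$ steps, the guaranteed utility mechanism is balanced and has liability $T+1$. Truthfulness is an efficient equilibrium, and no coalition can increase its expected total utility by deviating.
\item[(b)] If $1\le L<(T-49)/(16n)$, then there is a project with $n$ players and $T$ steps in which no deficit-free mechanism with liability $L$ has an efficient pair-proof equilibrium.
\end{itemize}
\end{Theorem}

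Parts (a) are proved in this section, using an inequality from Section~\ref{inequality}. Parts (b) are proved in Section~\ref{negative}.

\subsection{Proofs about the account mechanism}

The argument has an incentive part and a size part. We state both, deduce the theorems, and then prove them.

\begin{Lemma}\label{IC}
For every system of accounts, the account mechanism is deficit-free and has liability $(n-1)\max_i\|Z_i\|_\infty$. Truthfulness is an equilibrium with loss $(n-1)\E\big(\sum_iZ_i-V\big)$. If the system is exact, then the mechanism is balanced.
\end{Lemma}

\begin{Proposition}\label{decomp}
For every $n\ge2$, there is a constant $K_n\ge1$ with the following property. Consider a finite probability tree whose $T$ steps are assigned to $n$ players, and a function $V$ on its leaves with $|V|\le1$.
\begin{itemize}
\item[(a)] There are $Z_i$ neutral for $i$ with $\sum_iZ_i=V$ and $|Z_i|\le K_n\ilog{n-2}T$.
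\item[(b)] For every $s\ge1$, there are $Z_i$ neutral for $i$ with
\[
\sum_iZ_i\ge V,\qquad |Z_i|\le K_ns,\qquad \E\Big(\sum_iZ_i-V\Big)\le\frac{K_n}{\iexp{n-1}(s)} .
\]
\end{itemize}
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Divide the players into $k$ groups, each of size at least $\lfloor n/k\rfloor\ge n/(2k)$. Apply Proposition~\ref{decomp}(a) with the groups as players. For a player $i$ in a group $Q$, let $Z_i=Z_Q/|Q|$. This is an exact system of accounts with $(n-1)|Z_i|\le2kK_k\ilog{k-2}T$. Lemma~\ref{IC} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lossthm}(a)]
Apply Proposition~\ref{decomp}(b) with $s=L/\big((n-1)K_n\big)$, and then Lemma~\ref{IC}. The loss is at most $(n-1)K_n/\iexp{n-1}(s)$. By \eqref{absorb}, this is at most $1/\iexp{n-1}(s/2)$ if $L$ is large enough.
\end{proof}

\begin{Note}
{\normalfont In Theorem~\ref{main}(a), the expected utilities can be any nonnegative numbers with sum $\OPT$. We only need to add balanced constants to the payments. Since $|\E u_i|\le1+(n-1)\|Z_i\|_\infty$, this changes only the constant $C_k$.}
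\end{Note}

\begin{proof}[Proof of Lemma~\ref{IC}]
At a leaf, $\sum_ip_i=(n-1)\big(V-\sum_iZ_i\big)$, and after a stop, $\sum_ip_i=0$. This gives the claims about the budget and the loss. The liability bound follows from $\hat v_j\ge0$.

Let player $i$ use an arbitrary strategy, while the others are truthful. Let $h$ be the final node, which is a leaf or the place of a stop. The value of $Z_i$ at the current node does not change in the steps of $i$. By \eqref{fair}, its increments in the other steps have conditional mean $0$. Therefore, $\E Z_i(h)=Z_i(0)$.

At a leaf, $\hat v_j=v_j$ for all $j\ne i$. A stop can only be caused by $i$, and $v_j\ge0$ whatever happens after it. In both cases,
\[
u_i\le\sum_{j\in N}v_j-(n-1)Z_i(h).
\]
Hence $\E u_i\le\OPT-(n-1)Z_i(0)$, with equality if $i$ is truthful.
\end{proof}

Proposition~\ref{decomp} is the dual form of a martingale inequality.

\begin{Def}
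A martingale $X(0),\dots,X(T)$ in $\R^n$, on a finite probability space, is \textbf{separate} if in each step $t$ only one prescribed coordinate $i(t)$ can change. The \textbf{range} of $x\in\R^n$ is $r(x)=\max_ix_i-\min_ix_i$.
\end{Def}

\begin{Theorem}\label{ineqthm}
For every $n\ge2$, there is a constant $A_n$ such that every separate martingale in $\R^n$ with $X(0)=0$ satisfies
\begin{equation}\label{ineq1}
\E|X_1(T)|\le A_n\cdot\ilog{n-2}T\cdot\E\, r\big(X(T)\big),
\end{equation}
and for all $s\ge1$ and $R\ge0$,
\begin{equation}\label{ineq2}
\E\min\big(|X_1(T)|,R\big)\le A_ns\cdot\E\, r\big(X(T)\big)+\frac{A_nR}{\iexp{n-1}(s)} .
\end{equation}
\end{Theorem}

\begin{proof}[Proof of Proposition~\ref{decomp}, using Theorem~\ref{ineqthm}]
The operator
\[
P_if=\sum_{t\colon i(t)=i}\big(f(t)-f(t-1)\big)
\]
is an orthogonal projection in $L^2(\Omega)$. Its kernel is the space of functions neutral for $i$. Take any $g\colon\Omega\to\R$, and choose $X_i$ in the image of $P_i$ so as to minimize $\E|g-X_i|$. By finite-dimensional duality,
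\[
\max\big\{\E(gZ)\colon Z\text{ is neutral for }i,\ |Z|\le1\big\}=\E|g-X_i| .
\]
Let $\delta=\sum_i\E|g-X_i|$. The conditional expectations of $(X_1,\dots,X_n)$ form a separate martingale starting from $0$, and $\E\,r\big(X(T)\big)\le\delta$.

(a) The sums $\sum_iZ_i$ of neutral functions with $|Z_i|\le K$ form a compact convex set. Its support function at $g$ is $K\delta$. So it contains $V$ if $\E(gV)\le K\delta$ for every $g$. This holds with $K=(1+A_n)\ilog{n-2}T$, because
\[
\E(gV)\le\E|g|\le\delta+\E|X_1|\overset{\eqref{ineq1}}{\le}\big(1+A_n\ilog{n-2}T\big)\delta .
\]

(b) Consider the functions $\sum_iZ_i-b$, where the $Z_i$ are as before, $b\ge0$ and $\E b\le\eps$. They form a compact convex set with support function $K\delta+\eps R$, where $R=\max g^-$ and $g^-=\max(-g,0)$. We have $\E g=\E(g-X_1)\le\delta$ and $g^-\le|g-X_1|+\min(|X_1|,R)$. Therefore,
\[
\E(gV)\le\E|g|=\E g+2\E g^-\le3\delta+2\E\min(|X_1|,R)
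\overset{\eqref{ineq2}}{\le}(3+2A_ns)\delta+\frac{2A_nR}{\iexp{n-1}(s)} .
\]
So $K_n=3+2A_n$ works in both parts.
\end{proof}

\subsection{Proof about the guaranteed utility mechanism}

\begin{proof}[Proof of Theorem~\ref{pairthm}(a)]
We follow the argument of \cite{Cs}. The budget is balanced because $\sum_iM_i=V-\E V$ at the leaves. The liability is $T+1$ because $\sum_i|M_i(h)|\le T$ and the stake is at most $1$.

If $i$ is truthful, then $u_i\ge M_i(h)+\E\hat v_i$ at the final node $h$. By \eqref{fair}, $M_i(h)$ has mean $0$, whatever the others do. So if everybody outside a coalition $S$ is truthful, then
\[
\E u_S\le\OPT-\sum_{i\notin S}\E\hat v_i=\sum_{i\in S}\E\hat v_i ,
\]
and this is what $S$ gets by being truthful.
\end{proof}

\section{The martingale inequality} \label{inequality}

We prove Theorem~\ref{ineqthm} by induction on $n$, in six steps. We cut time into epochs in which the range grows by a constant factor. In each epoch, we ignore one extreme coordinate and apply the induction hypothesis to the others. The key point is that the expected ranges of these $n-1$ coordinates are summable over the epochs.

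We write $r(t)=r\big(X(t)\big)$, $r^*=\max_tr(t)$ and $D=\E\,r(T)$. A function on $\R^n$ is \textbf{separately convex} if it is convex in each coordinate. By Jensen's inequality, such a function of a separate martingale is a submartingale. In particular, $r(t)$ is a submartingale.

We call a pair $(A,\eps)$ of nonnegative numbers \textbf{good for} $n$ if every separate martingale in $\R^n$, of any length and with any starting point, satisfies
\begin{equation}\label{good}
\E|X_i(T)-X_i(0)|\le A\cdot D+\eps\cdot\E r^*\qquad\text{for all }i.
\end{equation}

\bigskip
\textbf{Step 1.} There is an absolute constant $c$ such that $(0,c)$ is good for $2$.

\begin{proof}
For a real martingale $Y$, let $[Y]$ be the sum of its squared increments. Davis's inequality \cite{Da} states that $\E\max_t|Y(t)-Y(0)|$ and $\E\sqrt{[Y]}$ are within an absolute constant factor $c_0$ of each other. The two coordinates never move in the same step, so $[X_i]\le[X_1-X_2]$. Hence
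\[
\E|X_i(T)-X_i(0)|\le c_0\E\sqrt{[X_1-X_2]}\le2c_0^2\,\E r^* .\qedhere
\]
\end{proof}

\bigskip
\textbf{Step 2.} Let $(A,\eps)$ be good for $n$, let $R\ge0$, and let $\tau\le T$ be a stopping time with $r(t)\le R$ for all $t<\tau$. Then for every $s\ge0$,
\begin{equation}\label{bounded}
\E|X_i(\tau)-X_i(0)|\le\big(A+\eps(1+s)\big)\E\,r(\tau)+\eps e^{-s}R .
\end{equation}

\begin{proof}
We apply \eqref{good} to the stopped martingale. For this martingale, $r^*\le r(\tau)+\min(r^*,R)$. By Doob's inequality, $\Pr(r^*>z)\le\E\,r(\tau)/z$. Therefore,
\[
\E\min(r^*,R)\le e^{-s}R+\int_{e^{-s}R}^R\Pr(r^*>z)\,dz\le e^{-s}R+s\,\E\,r(\tau).\qedhere
\]
\end{proof}

\bigskip
In Steps 3--5 we assume $n\ge3$. Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the coordinates of $x$ in decreasing order, and let
\[
\alpha=x_{(1)}-x_{(n-1)},\qquad\beta=x_{(2)}-x_{(n)},\qquad\rho=\min(\alpha,\beta),\qquad\Phi=\sum_{i<j}|x_i-x_j| .
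\]
So $\rho$ is the range that remains after dropping the lowest or the highest coordinate, whichever gives less. We have
\begin{equation}\label{basic}
\frac r2\le\max(\alpha,\beta)\le r,\qquad\rho\le\Phi\le\frac{n^2}4\,r ,
\end{equation}
where the first inequality follows from $\alpha+\beta\ge r$. For $R>0$, define
\begin{equation}\label{fdef}
f_R=\min\Big(\alpha,\ \beta,\ \frac{2\alpha\beta}R\Big)=\rho\cdot\min\Big(1,\ \frac{2\max(\alpha,\beta)}R\Big),
\end{equation}
and let $f_0=\rho$.

\bigskip
\textbf{Step 3.} For every $R\ge0$, the function $\Phi-f_R$ is separately convex.

\begin{proof}
Let $R>0$; the case $R=0$ follows by taking the limit. Let $x_i$ vary, and fix the other coordinates. Their values cut the line into intervals. On each interval, the rank of $x_i$ is constant, so $\Phi$ is affine, and $\alpha$ and $\beta$ are affine with slopes in $\{-1,0,1\}$.

Both slopes can be nonzero only if $n=3$ and $x_i$ is the middle coordinate, and then they have opposite signs. Hence $\alpha\beta$ is concave on each interval. So is $f_R$, as a minimum of concave functions. Thus $\Phi-f_R$ is convex on each interval.

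It remains to check the endpoints. From the form $f_R=\min\big(\beta,\ \alpha\min(1,2\beta/R)\big)$ and symmetry, $f_R$ is nondecreasing and $1$-Lipschitz in each of $\alpha$ and $\beta$. By the above description of the slopes, $f_R$ is $1$-Lipschitz along our line. So at an endpoint, its slope increases by at most $2$, while the slope of $\Phi$ increases by at least $2$.
\end{proof}

\bigskip
Now we define the \textbf{epochs}. Let $\tau_0=0$ and $R_j=4r(\tau_j)$. Let $\tau_{j+1}$ be the first $t>\tau_j$ with $r(t)>R_j$, or $T$ if there is no such $t$. Let $r_S$ denote the range of the coordinates in $S$. At time $\tau_j$, choose a set $S_j$ of $n-1$ coordinates with $r_{S_j}(\tau_j)=\rho(\tau_j)$. Let
\[
y_j=r_{S_j}(\tau_{j+1})\quad\text{if }\tau_j<T,\qquad y_j=0\quad\text{otherwise}.
\]
As with $r$, a time argument means that the function is evaluated at $X$ at that time. We write $\E_j$ for the expectation conditional on the history until $\tau_j$.

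\bigskip
\textbf{Step 4.} $\sum_j\E y_j\le n^2D$.

\begin{proof}
Let $m_j=\E\big(\rho(\tau_j)\mathbf 1_{\tau_j<T}\big)$. By \eqref{basic} and \eqref{fdef}, we have $f_{R_j}(\tau_j)\le\rho(\tau_j)/2$; if $R_j=0$, then both sides are $0$. If $\tau_{j+1}<T$, then $r(\tau_{j+1})>R_j$, and therefore $f_{R_j}(\tau_{j+1})=\rho(\tau_{j+1})$. Since $f_{R_j}\ge0$, Step 3 and optional stopping give
\[
\E_j\big(\rho(\tau_{j+1})\mathbf 1_{\tau_{j+1}<T}\big)\le\E_jf_{R_j}(\tau_{j+1})\le\frac{\rho(\tau_j)}2+\E_j\big(\Phi(\tau_{j+1})-\Phi(\tau_j)\big).
\]
Integrating over $\{\tau_j<T\}$, we get $m_{j+1}\le m_j/2+\E\big(\Phi(\tau_{j+1})-\Phi(\tau_j)\big)$. We sum these inequalities and use $m_0\le\E\Phi(0)$. This gives
\[
\sum_jm_j\le2\E\Phi(T)\le\frac{n^2}2D .
\]
Let $\Psi=\sum_{|S|=n-1}r_S$, so that $0\le\Psi\le nr$. Each $r_S(t)$ is a submartingale. Hence, on $\{\tau_j<T\}$,
\[
\E_jy_j-\rho(\tau_j)=\E_j\big(r_{S_j}(\tau_{j+1})-r_{S_j}(\tau_j)\big)\le\E_j\big(\Psi(\tau_{j+1})-\Psi(\tau_j)\big).
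\]
Consequently, $\sum_j\E y_j\le\sum_jm_j+\E\Psi(T)\le(n^2/2+n)D\le n^2D$.
\end{proof}

\bigskip
\textbf{Step 5.} If $(A,\eps)$ is good for $n-1$ and $s\ge0$, then the pair
\[
\Big(n^2\big(A+\eps(1+s)+3\big),\ \ 6\eps e^{-s}\Big)
\]
is good for $n$.

\begin{proof}
Let $A'=A+\eps(1+s)$. Condition on a history until $\tau_j<T$. From then on, the coordinates in $S_j$ form a separate martingale in $\R^{n-1}$, and its range is at most $R_j$ before $\tau_{j+1}$. By \eqref{bounded}, each $i\in S_j$ satisfies
\[
\E_j|X_i(\tau_{j+1})-X_i(\tau_j)|\le A'\E_jy_j+\eps e^{-s}R_j .
\]
To connect the epochs, we follow the second largest coordinate $\mu=x_{(2)}$. As $n\ge3$, it lies between the smallest and the largest of any $n-1$ coordinates. So $|\mu-x_i|\le r_{S_j}(x)$ for $i\in S_j$. We also have $r_{S_j}(\tau_j)\le\E_jy_j$. Therefore,
\[
\E_j|\mu(\tau_{j+1})-\mu(\tau_j)|\le(A'+2)\E_jy_j+\eps e^{-s}R_j .
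\]
Along the indices with $\tau_j<T$, each value $r(\tau_j)$ is more than $4$ times the previous one. So the sum of these $R_j$ is at most $\frac{16}3r^*$. By Step 4,
\[
\E|\mu(T)-\mu(0)|\le(A'+2)n^2D+6\eps e^{-s}\E r^* .
\]
Replacing $\mu$ by any coordinate $X_i$ costs at most $\E\,r(0)+\E\,r(T)\le2D\le n^2D$.
\end{proof}

\bigskip
\textbf{Step 6.} Let $s\ge1$ and $s_n=\iexp{n-2}(s)$. For every $n\ge2$, there is a pair $(A,\eps)$ good for $n$ with
\begin{equation}\label{final}
A+\eps(1+s_n)\le c_ns ,
\end{equation}
where $c_n$ depends only on $n$. Since $s_n\ge s$, this also implies $\eps\le c_n$.

\begin{proof}
For $n=2$, this is Step 1. Given such a pair for $n-1$, we apply Step 5 with $s_{n-1}$ in place of $s$. Since $e^{s_{n-1}}=s_n$, the pair $\big(n^2(c_{n-1}s+3),\ 6c_{n-1}/s_n\big)$ is good for $n$. It satisfies \eqref{final} with $c_n=n^2(c_{n-1}+3)+12c_{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ineqthm}]
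For \eqref{ineq1}, take $s=\ilog{n-2}T$, so that $s_n\ge T$. Then $\E r^*\le\sum_t\E\,r(t)\le(1+s_n)D$. So \eqref{good} and \eqref{final} give $\E|X_1(T)|\le c_nsD$.

For \eqref{ineq2}, let $\tau$ be the first time when $r(t)>R$, or $T$ if there is no such time. Then
\[
\E\min\big(|X_1(T)|,R\big)\le R\cdot\Pr(r^*>R)+\E|X_1(\tau)|\le D+c_nsD+c_ne^{-s_n}R ,
\]
by Doob's inequality, \eqref{final}, and \eqref{bounded} with $s_n$ in place of $s$. Thus $A_n=c_n+1$ works.
\end{proof}

\section{Negative results} \label{negative}

We first construct martingales which show that Theorem~\ref{ineqthm} is sharp. Then we turn each of them into a project. The coordinate $X_i$ will tell player $i$ which small deviations to consider.

\subsection{The extremal martingales}

A \textbf{$(T,B,\gamma)$-martingale} is a separate martingale driven by independent fair signs $\omega_1,\dots,\omega_T$, namely,
\[
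X_i(t)=\sum_{t'\le t\colon i(t')=i}\xi_{t'}(\omega_1,\dots,\omega_{t'-1})\,\omega_{t'} ,
\]
whose final value $X=X(T)$ satisfies
\[
\E\,r(X)\le1,\qquad\E|X_1|\ge\gamma,\qquad|X_i|\le B\ \text{ for all }i .
\]
We always take $B\ge1$. The bound on $X$ implies $|X_i(t)|\le B$ and $|\xi_t|\le B$. We can increase $T$ by adding steps with $\xi_t=0$.

We say that coordinate $i$ plays \textbf{double or nothing} against $j$ if, according to a fresh sign, $X_i$ moves so that $X_i-X_j$ is either doubled or becomes $0$. This is a martingale step.

\begin{Lemma}\label{extremal}\leavevmode
\begin{itemize}
\item[(a)] In $\R^2$, there is a $\big(T,2^T,(T-1)/4\big)$-martingale for every $T\ge1$.
\item[(b)] For every $n\ge2$ and $\gamma\ge1$, there is a $(T,B,\gamma)$-martingale in $\R^n$ with $T\le\iexp{n-2}(c'_n\gamma)$ and $B\le\iexp{n-1}(c'_n\gamma)$, where $c'_n$ depends only on $n$.
\end{itemize}
\end{Lemma}

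\begin{proof}
(a) Let $X_1(1)=\omega_1$. Then the coordinates $2,1,2,\dots$ play double or nothing against each other, in turn. Clearly, $\E\,r(X)=1$.

By symmetry, assume $\omega_1=1$, and let $z_l=\big(1-(-2)^l\big)/3$. After $l-1$ doublings, the coordinate on turn is at $z_{l-1}$ and the other one is at $z_l$. Thus $|X_i|\le2^T$. For each $1\le l\le T-1$, with probability $2^{-l}$, both coordinates end at $z_l$. Since $|z_l|\ge2^{l-2}$, we get $\E|X_1|\ge(T-1)/4$.

(b) The case $n=2$ follows from (a). Let $n\ge3$, let $Y$ be a $(T,B,\gamma)$-martingale in $\R^{n-1}$, and let $J=\lceil B^2\rceil$. We define $X$ in rounds $l=1,\dots,J$. In round $l$, the first $n-1$ coordinates move by the increments of $2^{l-1}Y^{(l)}$, where $Y^{(l)}$ is an independent copy of $Y$. Then coordinate $n$ plays double or nothing against coordinate $1$. If the sign says ``nothing'', then all later increments are $0$.

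Round $l$ is played with probability $2^{1-l}$, independently of the copies of $Y$. So the expected final range of the first $n-1$ coordinates is at most $J$. The final value of $X_1-X_n$ is $0$, except after $J$ doublings, when it is $2^J\sum_lY_1^{(l)}$. Hence
\[
\E\,r(X)\le J+\E\Big|\sum_{l=1}^JY_1^{(l)}\Big|\le J+\sqrt J\,B\le2J .
\]
The last round played is round $l$ with probability at least $2^{-l}$. In this case $X_1=\sum_{k\le l}2^{k-1}Y_1^{(k)}$. The terms are independent with mean $0$, so the conditional mean of $|X_1|$ is at least $2^{l-1}\gamma$. Therefore, $\E|X_1|\ge J\gamma/2$. Finally, $|X_i|\le(J+1)2^JB$ for all $i$.

Consequently, $X/(2J)$ is a $\big(J(T+1),\ 2^JB,\ \gamma/4\big)$-martingale in $\R^n$. The new length is polynomial in the old $T$ and $B$, and the new bound is the exponential of a polynomial of the old $B$. So (b) follows by induction, using \eqref{absorb}.
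\end{proof}

\subsection{The projects}

Fix $L\ge1$ and a $(T,B,\gamma)$-martingale. We regard $X$ as a function of $\omega\in\{-1,1\}^T$, and we write $\E_0$ for the expectation under fair signs. Let
\[
F(\omega)=\tfrac12\cdot\mathbf 1_{X_1>0}=\E_0F+\sum_{t=1}^T\fii_t(\omega_1,\dots,\omega_{t-1})\,\omega_t ,
\]
where the right side is the martingale expansion of $F$. We have $|\fii_t|\le1/4$. Since $\E_0X_1=0$,
\begin{equation}\label{corr}
\E_0(X_1F)\ge\frac\gamma4,\qquad\text{and}\qquad\E_0(X_iF)=\sum_{t\colon i(t)=i}\E_0(\xi_t\fii_t).
\end{equation}
Let
\[
M=nLTB,\qquad\eta=\frac1{4T},\qquad\kappa=\frac1{M^2}\le\eta .
\]

The project has no public decisions and no private signals. In step $t$, player $i(t)$ chooses a hidden action $a_t\in\{-1,0,1\}$. The consequence is a sign $\omega_t$ with conditional mean $\eta a_t$. The action costs him
\[
\eta a_t\fii_t+\kappa|a_t| ,
\]
which may be negative. The valuation of each player is the negative of his total cost, and player $1$ also receives the output $F(\omega)$. The stake is at most $1/2+T(\eta/2+\kappa)\le1$, and $|v_i|\le1$.

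The first term of the cost cancels the expected effect of the action on the output. So every strategy profile satisfies $\E\sum_iv_i=\E_0F-\kappa\,\E\sum_t|a_t|$, and the optimal plan is $a_t\equiv0$.

Fix a deficit-free mechanism with liability $L$ and an equilibrium with loss $\lambda$. From now on, $\E$ and $\Pr$ refer to this equilibrium. Let $b=-\sum_ip_i\ge0$, and let $q$ be the probability that some $a_t$ is nonzero. We have $\lambda=\kappa\,\E\sum_t|a_t|+\E b$ and $-L\le p_i\le(n-1)L$. Therefore,
\begin{equation}\label{small}
q\le M^2\lambda,\qquad\E b\le\lambda,\qquad|u_i|\le nL .
\end{equation}

\begin{Lemma}\label{local}
Let $I_t=\mathbf 1_{a_t=0}$ and $S=\{i(t)\}$. Then
\begin{equation}\label{foc}
\big|\E\big(I_t\,\xi_t\,(\omega_tu_S-\fii_t)\big)\big|\le\frac1T .
\end{equation}
If the equilibrium is pair-proof, then \eqref{foc} also holds for every pair $S$ containing $i(t)$.
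\end{Lemma}

\begin{proof}
Fix $\sigma\in\{-1,1\}$, and consider the following deviation of player $i(t)$. Whenever his strategy chooses $a_t=0$, he takes the action $\sigma\cdot\operatorname{sign}\xi_t$ instead, with probability $|\xi_t|/B$. Afterwards, he behaves as if he had taken the action $0$.

Let us record the entire play, including all messages and payments, but with the action originally chosen in step $t$. The deviation changes only the conditional distribution of $\omega_t$. So the new distribution of the record has density $1+\sigma\eta I_t\xi_t\omega_t/B$ with respect to the old one. The only part of the utilities missing from the record is the cost of the new action. Its expectation is $\E\big(I_t(\sigma\eta\xi_t\fii_t+\kappa|\xi_t|)\big)/B$. Hence the expectation of $u_S$ changes by
\[
\frac{\sigma\eta}B\,\E\big(I_t\xi_t(\omega_tu_S-\fii_t)\big)-\frac\kappa B\,\E\big(I_t|\xi_t|\big).
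\]
This is nonpositive for both signs $\sigma$. So the left side of \eqref{foc} is at most $\kappa B/\eta=4TB/M^2\le1/T$.
\end{proof}

\begin{Proposition}\label{lower}
If $\gamma\ge4nL+10$, then $\lambda\ge1/(10M^4)$.
\end{Proposition}

\begin{proof}
We sum \eqref{foc} over $t$ with $S=\{i(t)\}$. Removing the factors $I_t$ costs at most $qTB(nL+1/4)\le2Mq$. So
\[
\E\sum_t\xi_t\fii_t-\E\sum_iX_iu_i\le1+2Mq .
\]
By \eqref{small},
\[
\sum_iX_iu_i=X_1u_N+\sum_{i\ne1}(X_i-X_1)u_i\le X_1u_N+n(n-1)L\cdot r(X).
\]
Here $u_N$ is $F-b$ minus the total cost. The total cost is at most $1$ in absolute value, and it is $0$ if all $a_t$ are $0$. Hence $\E(X_1u_N)\le\E(X_1F)+B(q+\lambda)$. Thus the function
\[
G(\omega)=\sum_t\xi_t\fii_t-X_1F-n(n-1)L\cdot r(X)
\]
satisfies $\E G\le1+2Mq+B(q+\lambda)$.

We can generate each $\omega_t$ by comparing a fresh uniform number in $[0,1]$ with $(1+\eta a_t)/2$. Comparing the same numbers with $1/2$ gives fair signs, and the two sequences agree with probability at least $1-q$. Since $|G|\le3M^2$, we get
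\[
\E_0G\le\E G+6M^2q\le1+9M^2q+M\lambda\overset{\eqref{small}}{\le}1+10M^4\lambda .
\]
On the other hand, $\E_0\,r(X)\le1$ implies $\E_0(X_iF)\ge\E_0(X_1F)-1/2$. So by \eqref{corr},
\[
\E_0G\ge\sum_{i\ne1}\E_0(X_iF)-n(n-1)L\ge(n-1)\Big(\frac\gamma4-\frac12-nL\Big)\ge2 .
\]
The two bounds give $10M^4\lambda\ge1$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorems \ref{main}(b) and \ref{lossthm}(b)]
For $L\ge1$, apply Lemma~\ref{extremal}(b) with $\gamma=9nL\ge4nL+10$. We get a project with at most $\iexp{n-2}(9nc'_nL)$ steps. By Proposition~\ref{lower}, every equilibrium of every deficit-free mechanism with liability $L$ has loss at least $1/\big(10(nLTB)^4\big)$. By \eqref{absorb}, this is at least $1/\iexp{n-1}(C_nL)$ for a suitable $C_n$. This proves Theorem~\ref{lossthm}(b).

Now let $T$ be given, and let $L=(\ilog{n-2}T)/(9nc'_n)$. If $T$ is large, then $L\ge1$, and the martingale above has at most $T$ steps. We extend it to exactly $T$ steps. By Proposition~\ref{lower}, the loss in the corresponding project is positive. This proves Theorem~\ref{main}(b).
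\end{proof}

\begin{proof}[Proof of Theorem~\ref{pairthm}(b)]
We build the project from the martingale of Lemma~\ref{extremal}(a). The players $3,\dots,n$ have no steps and their valuation is $0$. The relations \eqref{corr} and \eqref{small} and Lemma~\ref{local} remain valid.

Suppose that there is an efficient pair-proof equilibrium. Then all $a_t$ are $0$ almost surely, and the signs are fair. Summing \eqref{foc} over the steps of a player $i\in\{1,2\}$ gives
\[
\big|\E(X_iu_S)-\E_0(X_iF)\big|\le1\qquad\text{whenever }i\in S,\ |S|\le2 .
\]
With $i=1$ and $S=\{1\}$, we get $\E(X_1u_1)\ge(T-1)/16-1$. With $i=2$, subtracting the case $S=\{2\}$ from the case $S=\{1,2\}$ gives $\E(X_2u_1)\le2$. Therefore,
\[
\frac{T-49}{16}\le\E\big((X_1-X_2)u_1\big)\le nL\cdot\E|X_1-X_2|\le nL ,
\]
which contradicts the assumption on $L$.
\end{proof}

\newpage
\begin{center}{\huge Appendix}\end{center}
\appendix

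\section{Sequential equilibrium}

\begin{Proposition}
The truthful outcome of the account mechanism is the outcome of a sequential equilibrium.
\end{Proposition}

\begin{proof}
Call an information set regular if truthful play reaches it with positive probability. When a single player deviates, the others remain at regular information sets until a stop. After a stop, the bound in the proof of Lemma~\ref{IC} holds for arbitrary behavior. Therefore, every profile which is truthful at the regular information sets is a Nash equilibrium.

Require every move to have probability at least $\eps$. At the regular information sets, put all the remaining probability on the truthful move. At the other information sets, take an equilibrium of the resulting agent normal form. Let $\eps\to0$ along a subsequence on which the strategies and the beliefs converge.

The limit is a consistent assessment. It has no profitable one-shot deviation at a regular information set, because it is a Nash equilibrium. It has none elsewhere, by construction. In a finite game with perfect recall, a consistent assessment with no profitable one-shot deviation is a sequential equilibrium \cite{HJS}.
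\end{proof}

\section{Private capability trees and the selection of the team} \label{private}

Consider now the tendering problem of \cite{Cs}, with finite trees and a fixed schedule of $T$ steps. Player $1$ is the principal, and the planner knows her capability tree. The other players are agents, whose trees $\theta_i$ are private, with no prior. Each agent can do nothing, which gives no consequence and valuation $0$. The planner can reject an agent, who then does nothing and gets no payment. We do not normalize the valuations.

The second-price mechanism of \cite{Cs} gives agent $i$ the expected utility
\[
w_i=\OPT(\theta)-\OPT(\theta_{-i})\ge0 ,
\]
and it gives the rest of $\OPT(\theta)$ to the principal. We can obtain the same expected utilities with small payments. In exchange, we get a Nash equilibrium rather than a quasi-dominant one.

\begin{Proposition}
There is a balanced mechanism under which truthfulness is an efficient equilibrium for every profile $\theta$, and gives each agent $i$ the expected utility $w_i$. Suppose that the selected team, including the principal, has at least $k\ge2$ members and reported stake $\Delta$. Then no agent pays more than $C'_k\Delta\ilog{k-2}T$, where $C'_k$ depends only on $k$. The principal pays at most this amount plus $\sum_iw_i$, computed from the reports.
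\end{Proposition}

\begin{proof}
The agents report their trees. For the reported profile $\hat\theta$, the planner chooses an optimal team $W\ni1$ and an optimal plan. Let $m=|W|$. If $m=1$, then there are no payments.

Otherwise she writes $V-\OPT(\hat\theta)=\sum_{i\in W}Z_i$, with neutral functions of mean $0$ and with $\max_i\|Z_i\|_\infty$ as small as possible. Since $|V-\OPT(\hat\theta)|\le\Delta$, the proof of Theorem~\ref{main}(a) and subtracting the means give $(m-1)|Z_i|\le4kK_k\Delta\ilog{k-2}T$. At a leaf, the principal pays each accepted agent
\[
p_i=\sum_{j\in W\setminus\{i\}}\hat v_j-(m-1)Z_i-\OPT(\hat\theta_{-i}).
\]
Her own payment then has the same form, with another last term that depends only on $\hat\theta$. If a player causes a stop at $h$, then in his formula we replace each $\hat v_j$ by the minimum of the reported valuation function, and $Z_i$ by $Z_i(h)$. The other members of the team share the opposite amount equally.

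Let agent $i$ report any tree and use any strategy, while the others are truthful. If he is accepted, then the proof of Lemma~\ref{IC} gives $\E u_i\le\OPT(\theta)-\OPT(\theta_{-i})=w_i$. If he is rejected, then he gets $0\le w_i$. Truthfulness gives him exactly $w_i$, which is $0$ if he is rejected. The principal cannot influence $\hat\theta$, so the proof of Lemma~\ref{IC} applies to her directly.

For the bounds, we compute everything from the reports. Rejecting all agents gives at least $\min v_1$, and the valuation of each agent can be $0$. Hence $0\le w_i\le\Delta$ for each accepted agent, and $\sum_{i\in W\setminus\{1\}}|\E\hat v_i|\le\Delta$. On the plan tree, $\E p_i=w_i-\E\hat v_i$ for these agents, and $\E p_1$ is the negative of their sum. The payment of a player at a leaf, or at a stop caused by him, differs from $\E p_i$ by at most $\Delta+(m-1)\|Z_i\|_\infty$. After a stop, each other member pays a $1/(m-1)$ fraction of such a payment, and $\sum_iw_i\le(m-1)\Delta$. These imply the stated bounds.
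\end{proof}

\end{document}
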